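# Generalized Principal Pivots And Finite Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal pivoting is a basic operation of linear complementarity theory, and repeated pivoting on a matrix of order $n$ produces at most $2^n$ matrices. The generalized principal pivotal transform (GPPT) uses the Moore-Penrose inverse, and it is known to preserve positive semidefiniteness, with or without symmetry. In this article we ask when repeated GPPTs of a real positive semidefinite matrix produce only finitely many matrices. We show that this orbit is either unbounded or has at most $2^{9n^3}$ elements. It is unbounded exactly when some matrix in it has two overlapping minimal complementary vectors that together involve at least three indices. A symmetric positive semidefinite matrix has a finite orbit if, and only if, its minimal dependent sets of columns are pairwise disjoint. For rational positive semidefinite matrices in general, the question is decidable but NP-hard. Furthermore, on irreducible skew-symmetric matrices of order three, GPPTs realize the moves that generate the solutions of the Markov and Hurwitz equations.

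*Key words:* Principal pivotal transforms, Moore-Penrose inverse, positive semidefinite matrices, Markov-Hurwitz equation.

## 1. Introduction

A real square matrix $A$ is called positive semidefinite if $z^tAz\ge 0$ for all $z$. In the theory of the linear complementarity problem symmetry is not required, so the class includes the matrices of linear and convex quadratic programming [5]. A principal pivotal transform (PPT) of $A$ is obtained by exchanging some of the variables $z_i$ with the corresponding $w_i$ in the system $w=Az$. This requires a nonsingular principal submatrix. A PPT of a PPT of $A$ is again a PPT of $A$ (see [16]), so pivoting never leaves a set of at most $2^n$ matrices.

Bhimashankaram, Parthasarathy, Murthy and Murthy [3] allow singular pivots by using the Moore-Penrose inverse. They prove that the resulting transform $G_\alpha$, with index set $\alpha$, preserves positive semidefiniteness. They also determine when $G_\alpha^2(A)=A$, and show that $G_\alpha^3=G_\alpha$ always holds. The transform was considered earlier by Meenakshi [13]. Later work treats inheritance of matrix classes, conditions under which the classical identities survive, and monotonicity [2, 4, 11, 14]. As far as we know, arbitrary compositions of GPPTs have not been studied.

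The identity $G_\alpha^3=G_\alpha$ says that repeating one pivot yields at most three matrices. It is natural to ask whether finiteness persists when the index set is allowed to change. It does not. For $v=(1,1,t)^t$, a direct computation shows that the GPPTs with respect to $\{1,2\}$, $\{1\}$ and $\{1,3\}$, applied in this order, carry a positive multiple of $vv^t$ to a positive multiple of the same matrix with $t$ replaced by $t/2$. So even the $3\times3$ matrix of ones has an infinite orbit.

In this article we characterize the positive semidefinite matrices with finite orbits. There is a single obstruction, which we call a tangle, and the orbit is finite if, and only if, no matrix in it has a tangle. In form this resembles the finite type criterion for cluster algebras [7], although we use nothing from that theory. For symmetric matrices, skew-symmetric matrices and the matrices of convex quadratic programs, it suffices to examine the given matrix, and the test is Gaussian elimination. For general positive semidefinite matrices the question is NP-hard.

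The smallest infinite orbits have an arithmetic structure. The Markov triples, for example, can be read off from the orbit of one skew-symmetric matrix of order three.

Section 2 contains the notation and preliminaries. Section 3 describes the orbits of skew-symmetric matrices of order three. In Section 4 we show that a tangle forces an unbounded orbit. Section 5 presents the characterization and its consequences.

## 2. Notation and Preliminaries

All matrices are real. Let $N=\{1,\dots,n\}$, and write $\bar\alpha=N\setminus\alpha$ for $\alpha\subseteq N$.

**Definition 1.** The GPPT of $A\in\mathbf R^{n\times n}$ with respect to $\alpha$ is

$$G_\alpha(A)=\begin{bmatrix}A_{\alpha\alpha}^+&-A_{\alpha\alpha}^+A_{\alpha\bar\alpha}\\ A_{\bar\alpha\alpha}A_{\alpha\alpha}^+&A_{\bar\alpha\bar\alpha}-A_{\bar\alpha\alpha}A_{\alpha\alpha}^+A_{\alpha\bar\alpha}\end{bmatrix},$$

where $^+$ denotes the Moore-Penrose inverse. The *orbit* $\mathcal O(A)$ consists of $A$ and all matrices obtained from it by finitely many GPPTs.

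Note that $G_N(A)=A^+$, and that a GPPT of a direct sum is computed summand by summand. We use the fact that a positive semidefinite matrix and its transpose have the same null space [3, Theorem 5].

As is customary for ordinary pivots [5, 16], we shall work with the solution space of $w=Az$. The coordinates of $x=(z,w)\in\mathbf R^{2n}$ are labelled by the *variables* $z_1,\dots,z_n,w_1,\dots,w_n$. The variables $z_i$ and $w_i$ have *index* $i$, and for a variable $e$ we write $e^*$ for the other variable with the same index. Put

$$x^*=(w,z),\qquad \langle x,y\rangle=x^*\cdot y=\sum_e x_ey_{e^*}.$$

The symbol $\perp$ always refers to the ordinary dot product. The support $\operatorname{supp}x$ is a set of variables, and $I(x)$ is the set of their indices. For a set $D$ of variables, $V_D$ is the space of vectors supported in $D$, and $x_D$ is the orthogonal projection of $x$ on $V_D$. The unit vector of the variable $e$ is $\delta_e$.

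A set of variables is *complementary* if it contains no pair $e,e^*$, and a vector is complementary if its support is. A complementary set of $n$ variables is a *transversal*.

An $n$-dimensional subspace $\Gamma\subseteq\mathbf R^{2n}$ is *monotone* if $\langle x,x\rangle\ge0$ on $\Gamma$. An example is $\Gamma_A=\{(z,Az)\}$ for positive semidefinite $A$. A transversal $B$ is a *basis* of $\Gamma$ if $\Gamma\cap V_B=0$. In that case the variables in $B$ are linear functions on $\Gamma$ of those in $B^*$. The matrix $M(\Gamma,B)$ of this linear map is positive semidefinite.

**Definition 2.** A *circuit* of a monotone subspace is a nonzero complementary vector in it whose support is minimal. Proportional circuits are identified, and the *size* of a circuit $x$ is $|I(x)|$. A *tangle* is a pair of distinct circuits $x,y$ with
$$I(x)\cap I(y)\neq\emptyset\quad\text{and}\quad |I(x)\cup I(y)|\ge3.$$
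The circuits and tangles of a matrix $A$ are those of $\Gamma_A$.

Circuits are elementary vectors in the sense of Rockafellar [15]. The graph of $M(\Gamma,B)$ differs from $\Gamma$ only by the interchange of some pairs $z_i,w_i$. Hence $M(\Gamma,B)$ has a tangle if, and only if, $\Gamma$ has one.

We need the following facts about a monotone subspace $\Gamma$.

**Fact 1.** Call $x\in\Gamma$ *null* if $\langle x,x\rangle=0$. By the Cauchy-Schwarz inequality, a null vector $x$ satisfies $\langle x,y\rangle=0$ for all $y\in\Gamma$. So the null vectors form a subspace $K(\Gamma)$. It contains every complementary vector of $\Gamma$.

**Fact 2.** Two vectors are *opposite* at $i$ if one has $z_i$ and the other has $w_i$ in its support. Two complementary vectors of $\Gamma$ cannot be opposite at exactly one index, since $\langle x,y\rangle$ would then be a single nonzero term.

**Fact 3.** A vector of $\Gamma$ supported within the support of a circuit is a multiple of that circuit. Every complementary vector $y\in\Gamma$ is a sum of circuits supported in $\operatorname{supp}y$. Both statements follow by subtracting a multiple of a circuit so as to cancel a coordinate.

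**Fact 4.** Every complementary set $P$ with $\Gamma\cap V_P=0$ is contained in a basis. Indeed, suppose $P$ misses the index $i$. If both $P\cup\{z_i\}$ and $P\cup\{w_i\}$ supported nonzero vectors of $\Gamma$, these vectors would violate Fact 2. So $P$ can be enlarged.

**Fact 5.** Suppose $\Gamma$ contains $|I|$ linearly independent null vectors that vanish at all indices outside $I$, and let $W$ be their span. Then $\Gamma$ is the direct sum of $W$ and a subspace vanishing on $I$, and every circuit lies in one of the two summands. Indeed, by dimension $W$ is its own $\langle\,,\rangle$-orthogonal complement among the vectors vanishing outside $I$. By Fact 1 it therefore contains the $I$-part of every vector of $\Gamma$.

**Fact 6.** Suppose two distinct circuits have intersecting index sets but do not form a tangle. If they were nowhere opposite, one support would contain the other. So by Fact 2 their supports are of the form $\{e,f\}$ and $\{e^*,f^*\}$. We call such circuits *twins*. By Fact 5, the index set of any other circuit is disjoint from theirs. In particular, a twin belongs to no tangle.

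## 3. GPPTs And Skew-Symmetric Matrices

In this section we describe the orbits of skew-symmetric matrices $S=(s_{ij})$ of order three, up to the signs of the entries. The result is also needed for the general theorem.

A *label* of $S$ is a positive multiple $q=(q_0,q_1,q_2,q_3)$ of $(1,|s_{23}|,|s_{13}|,|s_{12}|)$. We call $S$ *irreducible* if it is not a direct sum of smaller principal submatrices. This means that at least three coordinates of $q$ are nonzero.

When $q_i\ne0$, let $\mu_i$ be the operation
$$q_i\ \mapsto\ \frac1{q_i}\sum_{j\ne i}q_j^2,$$
which leaves the other coordinates fixed. For $\{i,j,k\}=\{1,2,3\}$, let $\pi_k$ interchange $q_0$ with $q_k$ and $q_i$ with $q_j$. Let $\pi_0$ be the identity.

**Theorem 3.** Let $S$ be an irreducible skew-symmetric matrix of order three with label $q$. All matrices in $\mathcal O(S)$ are skew-symmetric. The labels of the irreducible ones are exactly the positive multiples of the vectors $\pi_k(r)$, where $r$ is obtained from $q$ by a finite sequence of the operations $\mu_0,\dots,\mu_3$, and $r_k\ne0$. Furthermore, $\mathcal O(S)$ is unbounded.

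**Proof.** The transform $G_{\{i\}}$ replaces row and column $i$ by zeros. If $q_k=0$, then $G_{\{i,j\}}(S)=0$. These matrices are reducible, and GPPTs keep a reducible skew-symmetric matrix of order three reducible and skew-symmetric.

If $q_3\ne0$, then $G_{\{1,2\}}(S)$ is skew-symmetric, with entries $-1/s_{12}$, $s_{23}/s_{12}$ and $-s_{13}/s_{12}$ in positions $(1,2)$, $(1,3)$ and $(2,3)$. Its label is $\pi_3(q)$. In the same way, $G_{\{i,j\}}(S)$ has label $\pi_k(q)$ whenever $q_k\neq0$.

Finally, $S^3=-\sigma S$ with $\sigma=s_{12}^2+s_{13}^2+s_{23}^2$. Hence $S^+=-S/\sigma$, which has label $\mu_0(q)$. The $\pi_k$ form a group and $\mu_0\pi_k=\pi_k\mu_k$, so the description of the labels follows.

Let $a$, $b$ and $d$ be the smallest, second smallest and largest nonzero coordinates of a label, taken in three different positions. The operation at $a$ replaces it by at least $(b^2+d^2)/a\ge2bd/a$, and leaves $b$ unchanged. So it at least doubles the largest ratio of two nonzero coordinates. Every such ratio is the absolute value of an entry of a matrix in the orbit. Hence the orbit is unbounded. □

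Markov [12] and Hurwitz [10] proved, for $d=3$ and $d=4$ respectively, that every solution of
$$x_1^2+\dots+x_d^2=d\,x_1\cdots x_d\tag{1}$$
in positive integers is obtained from $(1,\dots,1)$ by the moves $x_i\mapsto d\prod_{j\ne i}x_j-x_i$. For $d=4$, the number of positive solutions with $\max x_i\le R$ is asymptotic to $c(\log R)^\beta$ with $c>0$ [8, Theorem 3 and Section 2.1]. Here $2.430<\beta<2.477$ [1].

For a rational matrix, call a label *primitive* if it consists of integers with greatest common divisor one.

**Corollary 4.** Let
$$S_3=\begin{bmatrix}0&1&1\\-1&0&0\\-1&0&0\end{bmatrix},\qquad S_4=\begin{bmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{bmatrix}.$$
For $d=3,4$, the nonzero coordinates of the primitive labels of the irreducible matrices in $\mathcal O(S_d)$ are exactly the positive integer solutions of (1). In particular, up to the signs of the entries, $\mathcal O(S_4)$ contains $(c+o(1))(\log R)^\beta$ irreducible matrices whose primitive label has all coordinates at most $R$.

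**Proof.** The initial labels are $(1,0,1,1)$ and $(1,1,1,1)$. On solutions of (1), the operations $\mu_i$ are the Markov-Hurwitz moves, and these preserve the greatest common divisor. Apply Theorem 3 and the results just quoted. □

## 4. GPPTs And Circuits

In this section $A$ is a positive semidefinite matrix of order $n$. We show that a tangle anywhere in $\mathcal O(A)$ makes the orbit unbounded.

An ordinary pivot changes the basis and keeps the subspace. A singular pivot changes the subspace as well, in the following way.

**Lemma 5.** Let $B$ be a basis of a monotone subspace $\Gamma$, and let $B'$ be the transversal that differs from $B$ exactly at the indices in $\alpha$. Put
$$U=\{x_{B^*}:x\in\Gamma\cap V_{B'}\},\qquad\Gamma'=(\Gamma\cap U^\perp)+U^*.\tag{2}$$
Then $\Gamma'$ is monotone, $B'$ is a basis of $\Gamma'$, and $M(\Gamma',B')=G_\alpha(M(\Gamma,B))$.

**Proof.** Renaming variables, we may assume $B=\{w_1,\dots,w_n\}$. Write $M=M(\Gamma,B)$ and $L=\{l: l_{\bar\alpha}=0,\ M_{\alpha\alpha}l_\alpha=0\}$. Then $U=L\times0$, and
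$$\Gamma'=\{(z,Mz+l):z\perp L,\ l\in L\}.$$
This space has dimension $n$, and $z^tw=z^tMz\ge0$ on it.

For $(z,w)\in\Gamma'$ we have $w_\alpha-M_{\alpha\bar\alpha}z_{\bar\alpha}=M_{\alpha\alpha}z_\alpha+l_\alpha$. Now $M_{\alpha\alpha}^+M_{\alpha\alpha}z_\alpha=z_\alpha$ because $z\perp L$, and $M_{\alpha\alpha}^+l_\alpha=0$ because $M_{\alpha\alpha}^tl_\alpha=0$. Hence
$$z_\alpha=M_{\alpha\alpha}^+(w_\alpha-M_{\alpha\bar\alpha}z_{\bar\alpha}),\qquad w_{\bar\alpha}=M_{\bar\alpha\alpha}z_\alpha+M_{\bar\alpha\bar\alpha}z_{\bar\alpha}.$$
These equations say that $G_\alpha(M)$ maps $(w_\alpha,z_{\bar\alpha})$ to $(z_\alpha,w_{\bar\alpha})$. □

The lemma also recovers Theorem 8 of [3]. We call $\Gamma'$ a *successor* of $\Gamma$. A subspace is *reachable* if it is obtained from $\Gamma_A$ by taking successors finitely often. If $B'$ is a basis of $\Gamma$, then $\Gamma'=\Gamma$. Consequently
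$$\mathcal O(A)=\{M(\Gamma,B):\ \Gamma\text{ reachable},\ B\text{ a basis of }\Gamma\}.\tag{3}$$

We next single out the simplest successors, and the simplest kind of tangle.

**Definition 6.** Let $x$ be a circuit of $\Gamma$ with support $C$. A nonempty set $D\subseteq C$ is *admissible* for $x$ if $\Gamma\cap V_{D^*\cup(C\setminus D)}=0$. In that case put $u=x_D$ and
$$\Gamma[x,D]=(\Gamma\cap u^\perp)+\mathbf Ru^*.$$
The passage from $\Gamma$ to $\Gamma[x,D]$ is a *move*.

A *hook* in $\Gamma$ is a pair $(y,p)$, where $y$ is a circuit of size at least three and $p\in\Gamma$ is a nonzero vector supported in $\{e^*,f^*\}$ for two variables $e,f\in\operatorname{supp}y$. Its size is that of $y$.

For every $y\in\Gamma$, the space $\Gamma[x,D]$ contains $y-cx$, where $c=(y\cdot u)/(u\cdot u)$. In a hook, Fact 1 shows that the coordinates of $p$ at $e^*,f^*$ are proportional to $(y_f,-y_e)$.

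**Lemma 7.** Let $x$ be a circuit of $\Gamma$ with support $C$, and let $\emptyset\ne D\subseteq C$.

(i) If $D$ is not admissible, then some circuit is supported in $D^*\cup(C\setminus D)$ and involves at least two variables of $D^*$. In particular, one-element sets are admissible.

Suppose now that $D$ is admissible, and put $u=x_D$ and $\Gamma'=\Gamma[x,D]$.

(ii) $\Gamma'$ is a successor of $\Gamma$, the vector $u^*$ is a circuit of $\Gamma'$, and $\Gamma'\cap V_C=0$.

(iii) $K(\Gamma')=(K(\Gamma)\cap u^\perp)+\mathbf Ru^*$.

(iv) A vector vanishing on $I(x)$ belongs to $\Gamma'$ if, and only if, it belongs to $\Gamma$.

(v) If $|D|=2$ and $y\in\Gamma'$ is a complementary vector whose support meets $D$, then $\Gamma'$ has a hook $(y',u^*)$ with $\operatorname{supp}y'\subseteq\operatorname{supp}y$.

**Proof.** (i): By Fact 3 some circuit is supported in $D^*\cup(C\setminus D)$. It meets $D^*$ because $C$ is minimal, and it does so at least twice by Fact 2.

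(ii): By Fact 4, extend $D^*\cup(C\setminus D)$ to a basis $B$. Fix $e\in C$ and extend $C\setminus\{e\}$ to a basis $B_0$, which necessarily contains $e^*$. Let $B'$ be $B_0$ with $e^*$ replaced by $e$. Then $\Gamma\cap V_{B'}=\mathbf Rx$ and $x_{B^*}=u$, so (2) gives $\Gamma'$.

Since $B'\supseteq C$ is a basis of $\Gamma'$, we have $\Gamma'\cap V_C=0$. If $y\in\Gamma$ and $y+tu^*\in V_{D^*}$, then $y\in\Gamma\cap V_{D^*}=0$. So $u^*$ is a circuit.

(iii): For $y\in\Gamma\cap u^\perp$ we have $\langle y+tu^*,y+tu^*\rangle=\langle y,y\rangle$.

(iv): A vector of $\Gamma$ vanishing on $I(x)$ lies in $u^\perp$. Conversely, if $y\in\Gamma$ and $y+tu^*$ vanishes on $I(x)$, then $0=\langle x,y+tu^*\rangle=t\,u\cdot u$, and so $t=0$.

(v): Choose a circuit $y'$ supported in $\operatorname{supp}y$ and meeting $D$. By Fact 2, applied to $y'$ and $u^*$, its support contains $D$. By (ii) its support is not equal to $D$. □

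The next lemma is the link with Section 3.

**Lemma 8.** Suppose a reachable subspace $\Gamma$ has a circuit $x$ of size three, and three linearly independent null vectors vanishing outside $I(x)$. Then $\mathcal O(A)$ is unbounded.

**Proof.** By Fact 5, $M(\Gamma,B)$ has a skew-symmetric direct summand with index set $I(x)$. This summand is irreducible, because $x$ is a circuit. Apply Theorem 3 to it. □

The second source of unbounded orbits is the halving observed in the introduction.

**Lemma 9.** If a reachable subspace $\Gamma$ has a hook, then $\mathcal O(A)$ is unbounded.

**Proof.** Let $(y,p)$ be a hook, with $e,f$ as in Definition 6. Choose a third variable $h\in\operatorname{supp}y$ and put $D=\{e,h\}$.

*Case 1. $D$ is not admissible for $y$.* By Lemma 7(i) there is a circuit $g$ with $h^*\in\operatorname{supp}g$ and $I(g)\subseteq I(y)$. If $y$ has size three, then $y,p,g$ are linearly independent, since only $g$ involves $h^*$. So Lemma 8 applies.

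If $y$ is larger, pass to
$$\Gamma[g,\{h^*\}]=\{v\in\Gamma:v_{h^*}=0\}+\mathbf R\delta_h.$$
This space contains $p$ and $y-y_h\delta_h$. The latter is a circuit, because a vector $v+t\delta_h$ supported in $\operatorname{supp}y$, with $v\in\Gamma$, has $v\in\mathbf Ry$. So we obtain a smaller hook.

*Case 2. $D$ is admissible for $y$.* Put $u=y_D$. The space $\Gamma_1=\Gamma[y,D]$ contains $p$ and the circuit $u^*$. The vector $p$ is a circuit of $\Gamma_1$, since otherwise $\delta_{e^*}\in\Gamma_1$, contrary to the minimality of $u^*$.

A vector of $\Gamma_1$ supported in $\{e,f\}$ is $\langle\,,\rangle$-orthogonal to both $u^*$ and $p$, and hence is zero. So $\{e^*,f^*\}$ is admissible for $p$. The space $\Gamma_2=\Gamma_1[p,\{e^*,f^*\}]$ contains
$$y'=u^*-\frac{u^*\cdot p}{p\cdot p}\,p.$$
The coordinates of $y'$ at $e^*,f^*,h^*$ are
$$(\lambda y_e,\ \lambda y_f,\ y_h),\qquad\text{where }\lambda=\frac{y_e^2}{y_e^2+y_f^2}<1,\tag{4}$$
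and its other coordinates vanish. By Lemma 7(v), $(y',p^*)$ is a hook of size three.

Now repeat the argument, with $e^*,f^*,h^*$ in the roles of $e,f,h$ after each occurrence of Case 2. Either Lemma 8 applies at some stage, or from some point on Case 2 recurs forever with hooks of size three. By (4), the number $\lambda$ is then the same at every step, and $|y_h/y_e|$ tends to infinity.

Finally, extend $\operatorname{supp}y\setminus\{e\}$ to a basis $B$ of the current subspace. The only variable of $B^*$ at which $y$ is nonzero is $e$. Hence $y_h/y_e$ is an entry of the corresponding matrix, which lies in $\mathcal O(A)$ by (3). □

We now show that every tangle leads to one of these two situations.

**Theorem 10.** If a reachable subspace has a tangle, then $\mathcal O(A)$ is unbounded.

**Proof.** Among all tangles in all reachable subspaces, choose a tangle $x,y$ in a subspace $\Gamma$ for which the size $m$ of $x$ is least. Let $C=\operatorname{supp}x$. The choice of $m$ has the following consequence.

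($*$) If $v\ne v'$ are circuits of a reachable subspace, with $I(v')\subseteq I(v)$ and $3\le|I(v)|\le m$, then both have size $m$.

Choose $D=\{e,f\}\subseteq C$ as follows.

(a) If $x$ and $y$ are opposite somewhere, use $\langle x,y\rangle=0$ to choose $e,f$ with $x_ey_{e^*}>0>x_fy_{f^*}$.

(b) Otherwise, choose $e\in\operatorname{supp}y$ and $f\notin\operatorname{supp}y$.

*Case 1. $D$ is admissible for $x$.* Put $u=x_D$ and $\Gamma'=\Gamma[x,D]$. In situation (b), $\Gamma'$ contains $y-cx$ with $c\ne0$. This vector is complementary and is nonzero at $f$, so Lemma 7(v) gives a hook.

In situation (a), we have $y\in\Gamma'$, and $y_{D^*}$ is not a multiple of $u^*$. By Lemma 7(ii), $D^*$ is admissible for $u^*$. The space $\Gamma'[u^*,D^*]$ contains a vector $y-c'u^*$, which is complementary and whose support meets $D^*$. Again Lemma 7(v) gives a hook. In both situations Lemma 9 applies.

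*Case 2. $D$ is not admissible for $x$.* There is a circuit $g$ with
$$D^*\subseteq\operatorname{supp}g\subseteq D^*\cup(C\setminus D).$$
Since $x$ has no twin, $m\ge3$. By ($*$), the second inclusion is an equality.

Choose $h\in C\setminus D$ and put $E=D\cup\{h\}$. Then $E$ is admissible for $x$. Otherwise, by Lemma 7(i) and ($*$), there would be a circuit with support $E^*\cup(C\setminus E)$. It would be opposite to $g$ only at the index of $h$, contrary to Fact 2.

The space $\Gamma_1=\Gamma[x,E]$ contains the circuit $v=(x_E)^*$ of size three, and a null vector $g_1=g-cx$. Note that $v_{D^*}=(x_D)^*$, and that
$$g_1\cdot(x_D)^*=g\cdot(x_D)^*=\langle x,g\rangle=0.\tag{5}$$

Suppose $D^*$ is admissible for $v$. By (5), $\Gamma_1[v,D^*]$ contains both $g_1$ and $x_D$. So it contains $g_1+cx_D=g-cx_{C\setminus D}$. This vector is complementary and its support contains $D^*$. Lemma 7(v) gives a hook, and Lemma 9 applies.

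Suppose $D^*$ is not admissible for $v$. Then $\Gamma_1$ has a circuit $g_2$ supported in $D\cup\{h^*\}$, and ($*$) forces $m=3$. Thus $v,g_1,g_2$ are null vectors vanishing outside $I(v)=I(x)$. The vector $g_2$ vanishes on $D^*$, while the $D^*$-parts of $v$ and $g_1$ are nonzero and, by (5), orthogonal. So the three vectors are linearly independent, and Lemma 8 applies. □

## 5. Finite Orbits And Positive Semidefinite Matrices

In this section we characterize finite orbits, and then examine some special classes. We need one more lemma.

**Lemma 11.** If $\Gamma$ has no tangle, then every successor of $\Gamma$ is obtained from it by finitely many moves.

**Proof.** In the notation of Lemma 5, the space $\Gamma\cap V_{B'}$ is spanned by distinct circuits $x_1,\dots,x_r$. No two of them are twins, since $B'$ is complementary. So their index sets are disjoint, by Fact 6.

The set $D_j=B^*\cap\operatorname{supp}x_j$ is nonempty and admissible for $x_j$, because $B$ is a basis. By Lemma 7(iv), the moves given by $(x_1,D_1),\dots,(x_r,D_r)$ can be performed one after another. The vectors $(x_j)_{D_j}$ span $U$ and have disjoint index sets, so the result is $(\Gamma\cap U^\perp)+U^*$. □

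**Theorem 12.** Let $A\in\mathbf R^{n\times n}$ be positive semidefinite. The following conditions are equivalent:

(i) $\mathcal O(A)$ is finite.

(ii) $\mathcal O(A)$ is bounded.

(iii) No matrix in $\mathcal O(A)$ has a tangle.

(iv) $\mathcal O(A)$ has at most $2^{9n^3}$ elements.

**Proof.** Clearly (iv) implies (i), and (i) implies (ii). By (3) and Theorem 10, (ii) implies (iii).

Assume (iii). By Lemma 11, every reachable subspace is reached by moves. For a reachable $\Gamma$, let $\kappa(\Gamma)$ be the number of its circuits and $s(\Gamma)$ the sum of their sizes. By Fact 6, $\kappa\le n$ and $s\le2n$.

Consider a move $\Gamma'=\Gamma[x,D]$. By Lemma 7(iv), the circuits whose index sets are disjoint from $I(x)$ remain circuits. If $x$ has no twin, it is replaced by the circuit $(x_D)^*$, of size $|D|$. If $x$ has support $\{e,f\}$ and has a twin, then $D$ has one element, say $e$. In this case $\Gamma'$ contains $\delta_{e^*}$ and the twin, and hence also $\delta_{f^*}$. So two circuits of size two are replaced by two of size one. In either case $\Gamma'$ may also have further circuits.

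Call the move *neutral* if $D=\operatorname{supp}x$ and no further circuit appears. A neutral move preserves $\kappa$ and $s$. Any other move either increases $\kappa$, or preserves $\kappa$ and decreases $s$. It therefore increases the integer $2n\kappa-s$, which lies between $0$ and $2n^2$. Hence any sequence of moves contains at most $2n^2$ moves that are not neutral.

Let $\rho_x$ be the reflection in the hyperplane $(x-x^*)^\perp$. It interchanges $x$ and $x^*$. It also fixes $\Gamma\cap x^\perp$, which is orthogonal to $x^*$ by Fact 1. So a neutral move replaces $\Gamma$ by $\rho_x\Gamma$. We have $\rho_{x^*}=\rho_x$, and the reflections belonging to circuits with disjoint index sets commute. Thus neutral moves alone lead from $\Gamma$ to at most $2^n$ subspaces.

At most $n2^n$ moves are available at any stage, and each subspace has at most $2^n$ bases. By (3),
$$|\mathcal O(A)|\le 4^n\sum_{j=0}^{2n^2}(n4^n)^j\le2^{9n^3}.$$
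This proves (iv). □

In particular, every positive semidefinite matrix of order at most two has a finite orbit.

In general it is not enough to check (iii) for $A$ alone. For example, let
$$A=\begin{bmatrix}1&4&-5\\-2&1&1\\1&-5&4\end{bmatrix},\qquad A^+=\frac19\begin{bmatrix}1&-2&1\\0&1&-1\\-1&1&0\end{bmatrix}.$$
The matrix $A$ is positive semidefinite and its proper principal minors are positive, so its only circuit is given by $z=(1,1,1)^t$. But $A^+$ has a tangle, given by $z=(1,1,1)^t$ and $z=(0,0,1)^t$. The next theorem gives a class in which this cannot happen.

**Theorem 13.** Let $A$ be positive semidefinite. Suppose the null space of $A+A^t$ is spanned by vectors $z$ satisfying $z_i(Az)_i=0$ for all $i$. The following conditions are equivalent:

(i) $\mathcal O(A)$ is finite.

(ii) $A$ has no tangle.

(iii) After all direct summands $\begin{bmatrix}0&a\\-a&0\end{bmatrix}$ with $a\neq0$ are deleted from $A$, the null space of $A+A^t$ is spanned by vectors $z$ for which the sets $\{i:z_i\ne0\text{ or }(Az)_i\ne0\}$ are pairwise disjoint.

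**Proof.** We have $K(\Gamma_A)=\{(z,Az):(A+A^t)z=0\}$. By hypothesis and Fact 3, this space is spanned by circuits. By Fact 5, the pairs of twins correspond to the deleted summands. If the remaining circuits have disjoint index sets, they give the vectors required in (iii). Conversely, if such vectors exist, then by minimality every remaining circuit is a multiple of one of the corresponding pairs $(z,Az)$. So (ii) and (iii) are equivalent.

By Theorem 12, (i) implies (ii). For the converse, suppose that $\Gamma$ has no tangle and that $K(\Gamma)$ is spanned by circuits. Let $\Gamma'=\Gamma[x,D]$. Distinct circuits of $\Gamma$ have disjoint supports. So by Lemma 7(iii), $K(\Gamma')$ is spanned by $(x_D)^*$ and the circuits of $\Gamma$ other than $x$.

Thus $K(\Gamma')$ is spanned by complementary vectors. It is also a direct sum of pieces with disjoint index sets, each of which either is a line or involves only two indices. Every circuit lies in one piece, so $\Gamma'$ has no tangle. By Lemma 11 and induction, no reachable subspace has a tangle, and Theorem 12 gives (i). □

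The hypothesis of Theorem 13 holds for symmetric positive semidefinite matrices and for skew-symmetric matrices. It also holds for the matrices $\begin{bmatrix}P&-C^t\\C&R\end{bmatrix}$ of convex quadratic programming, with $P$ and $R$ symmetric positive semidefinite. Here the null space in question is spanned by the vectors $(z,0)$ with $Pz=0$ and $(0,z)$ with $Rz=0$.

If a subspace is spanned by vectors with disjoint supports, its reduced echelon form exhibits them. So for rational matrices in these classes, condition (iii) can be tested in polynomial time.

**Corollary 14.**

(i) A symmetric positive semidefinite matrix has a finite orbit if, and only if, its minimal linearly dependent sets of columns are pairwise disjoint.

(ii) A skew-symmetric matrix has a finite orbit if, and only if, each row has at most one nonzero entry.

**Proof.** (i): The circuits are the vectors $(z,0)$, where $z$ is a null vector of $A$ with minimal support. There are no twins. Apply Theorem 13.

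(ii): For each unit vector $z$, the pair $(z,Az)$ is a circuit. If $a_{ij}$ and $a_{ik}$ are nonzero with $j\ne k$, the $i$-th and $j$-th of these circuits form a tangle. Otherwise $A$ is a direct sum of matrices of order at most two. □

We conclude by showing that no polynomial-time test covers all positive semidefinite matrices, unless P = NP. The proof is in the spirit of Coxson's theorem [6] on the hardness of recognizing $\mathbf P$-matrices.

**Theorem 15.** For rational positive semidefinite matrices $A$, the problem of deciding whether $\mathcal O(A)$ is infinite is decidable and NP-hard.

**Proof.** GPPTs of rational matrices are rational and computable. To decide the problem, generate the orbit until it either closes up or exceeds the bound of Theorem 12.

For hardness we reduce from PARTITION [9]. Given a vector $a$ of $m\ge2$ positive integers, this problem asks whether $a^t\varepsilon=0$ for some $\varepsilon\in\{-1,1\}^m$. Let $\mathbf 1$ be the vector of ones, and put
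$$T=\begin{bmatrix}0&\mathbf 1\mathbf 1^t/m\\ I-aa^t/(a^ta)&0\end{bmatrix}.$$

For $p=(p',p'')$ we have $\|Tp\|\le\|p\|$. Equality holds exactly when $a^tp'=0$ and $p''\in\mathbf R\mathbf 1$, and then $Tp=(p'',p')$. So a nonzero $p$ satisfies $|(Tp)_i|=|p_i|$ for all $i$ if, and only if, it is a multiple of $(\varepsilon,\mathbf 1)$ for a solution $\varepsilon$ of PARTITION. In particular, $Tp=-p$ forces $p=0$, because $a^t\mathbf 1\ne0$.

Let $A=(I-T)(I+T)^{-1}$, which can be computed in polynomial time. The vectors of $\Gamma_A$ are given by $z=p+Tp$ and $w=p-Tp$, so that $z_iw_i=p_i^2-(Tp)_i^2$. Hence $A$ is positive semidefinite, and the nonzero complementary vectors of $\Gamma_A$ are exactly those arising from the nonzero multiples of the vectors $(\varepsilon,\mathbf 1)$ above.

If PARTITION has no solution, then every transversal is a basis. So $\Gamma_A$ is the only reachable subspace, and the orbit is finite.

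If $\varepsilon$ is a solution, then so is $-\varepsilon$. Every nonzero complementary vector involves all $2m$ indices and is therefore a circuit. Thus $(\varepsilon,\mathbf 1)$ and $(-\varepsilon,\mathbf 1)$ give a tangle, and the orbit is infinite by Theorem 12. □
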